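\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{remark}{\textit{Remark: }}{}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bN}{\bar{N}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}

\begin{document}

\title{Secure Symmetric Private Information Retrieval with Reusable Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetric private information retrieval (SPIR) in the presence of an eavesdropper requires common randomness at the nodes. We study how much of it is used up when a database is queried many times. A fixed database of $K\ge2$ files is replicated at $N$ nodes, any $T$ of which may collude. Each of many separate, honest-but-curious users retrieves one file in one round with zero error. An adversary overwrites any $B$ answers in each retrieval and taps a fixed unknown set of $E\ge1$ nodes throughout, where $N>2B+\max(T,E)$. Let $\rho$ be the common randomness per retrieval, relative to the file size, and let $J=N-2B-E$.
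For non-colluding nodes ($T=1$), we show that for every $K$ and every $\rho\ge0$ the capacity is
$\frac JN\big(1+(1-J\rho)^+\sum_{i=1}^{K-1}J^{-i}\big)^{-1}$.
The case $\rho=0$ also gives the exact capacity of $X$-secure retrieval from non-colluding nodes, for any number of files and with no limit on storage.
For general $T$, we determine the whole tradeoff as $K\to\infty$. In this limit the single-retrieval capacity $1-\frac{2B+\max(T,E)}{N}$ is sustained if and only if $\rho\ge\frac{\min(T,E)}{N-2B-\max(T,E)}$, and the capacity at $\rho=0$ is $(1-\frac{2B+T+E}{N})^+$.
For $T\le\min(E,J)$, we also find the exact amount of common randomness needed for any given number of retrievals at full rate.
\end{abstract}

\section{Introduction}
A user who reads a record from a remote database normally discloses which record is of interest. Private information retrieval (PIR) prevents this by spreading the request over several nodes~\cite{chor}. Symmetric private information retrieval (SPIR) protects the database as well: the user obtains the requested record and nothing else. It was introduced in~\cite{gertner}, where it is shown that the nodes must share randomness that the user does not know.

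For long files, the figure of merit is the capacity, which is the largest ratio of the file size to the download. Sun and Jafar found it for PIR~\cite{sjpir}, for $T$ colluding nodes~\cite{sjtpir} and for SPIR~\cite{sjspir}. Banawan and Ulukus found it for $B$ Byzantine nodes~\cite{bu}. Wang and Skoglund~\cite{ws} added an eavesdropper who taps $E$ of the $N$ nodes and must learn nothing about the database. They showed that this problem, T-BESPIR, has capacity
\begin{equation}
C^*=1-\frac{2B+\max(T,E)}{N}, \label{eq:cstar}
\end{equation}
and that no scheme exists unless the common randomness is at least $\frac{\max(T,E)}{N-2B-\max(T,E)}$ times the file size. Later works remove database-privacy~\cite{wss}, allow general collusion and eavesdropping patterns~\cite{cheng}, or save randomness by tolerating leakage~\cite{guo,samy}.

These results concern a single retrieval, whereas a database is queried many times. The nodes do not communicate, so their common randomness must be installed in advance. Running the scheme of~\cite{ws} afresh for each user exhausts any such supply. Running it twice with the same randomness is insecure, because the difference of two answers of one tapped node is a known linear function of the database. This leaves open how much randomness a retrieval really consumes, and how much rate is lost if the system must run forever. A similar amortization question for multiparty computation is studied in~\cite{kor}.

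Another line of work stores only secret shares of the database, such that any $X$ nodes know nothing about it~\cite{yang,jsj,jj,nomeir}. For $B=0$, Jia, Sun and Jafar~\cite{jsj} show that the capacity of this $X$-secure problem tends to $(1-\frac{X+T}{N})^+$ as the number $K$ of files grows. For finite $K$ they give an upper bound, and attain it when $N\le X+T$ and when $(N,X,T)=(3,1,1)$. To our knowledge the bound has not been attained in any other case with $X\ge1$ and $K\ge2$.

In this work, we study T-BESPIR with $M$ one-round retrievals by separate users. The database and the tapped set stay fixed. We show that the two lines of work above describe the two ends of one tradeoff between rate and common randomness.
Theorem~\ref{thm:full} gives the exact amount of common randomness needed at rate $C^*$ for every $M$ and $K\ge2$, when $T\le E$ and $N\ge2B+T+E$.
Theorem~\ref{thm:one}, our main result, gives the whole tradeoff for $T=1$ and every $K\ge2$. It implies that the bound of~\cite{jsj} is the $X$-secure capacity for $T=1$ and all $N>X\ge1$ (Corollary~\ref{cor:x}).
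Theorem~\ref{thm:many} gives the whole tradeoff for every $T$ as $K\to\infty$. For $T\ge2$ and finite $K$ it gives bounds only.
At $\rho=0$ our schemes reuse an amount of randomness proportional to the size of the database, so the savings appear when $M$ is large compared with $K$.

The main new construction is in Section~\ref{sec:achieve_one}. It arranges sums of files in the manner of~\cite{sjpir,tian}. Its shares are related to communication-efficient secret sharing~\cite{huang,bitar}, where a coefficient of one polynomial is shared again by another. Our converse uses the recursion over files of~\cite{sjpir,sjtpir}. Where~\cite{jsj} conditions on the shares of $X$ nodes, we condition on everything the eavesdropper has seen so far, and charge what is new to it against the common randomness.

\section{Model}
\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$ and $(y)^+=\max(y,0)$. Random variables take finitely many values, and entropies are in $q$-ary units. Throughout, $K\ge2$, $T\ge1$, $E\ge1$, $B\ge0$ and $N>2B+\max(T,E)$. We put
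\[
\bN=N-2B,\qquad J=N-2B-E .
\]
The field $\Fq$ may be taken as large as needed, and $\lambda_1,\dots,\lambda_N$ are distinct elements of it. The coefficient of $x^d$ in a polynomial $a(x)$ is $[x^d]a$. A \emph{random polynomial of degree $<d$} has $d$ independent uniform coefficients. Its values at any $d$ points are independent and uniform. A polynomial of degree $<\bN$ can be recovered from its values at $\lambda_1,\dots,\lambda_N$ when at most $B$ of them are wrong, by Reed--Solomon decoding.

\subsection{Problem Description}
\noindent{\bf Database:}
Each of $N$ nodes holds $\bfW=(W_1,\dots,W_K)$. The files are independent and uniform on $\Fq^L$.

\noindent{\bf User queries:}
There are $M$ retrievals. In retrieval $m$, user $m$ wants the file with index $\kappa_m$. From $\kappa_m$ and private randomness $U_m$, the user computes a query $Q_n^{(m)}$ for each node $n$. Let $\calQ=(\kappa_m,U_m)_{m\in[1:M]}$, which determines all queries.

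\noindent{\bf Node randomness:}
The nodes share a random variable $S$, which has to serve all $M$ retrievals. Node $n$ may also use private randomness $R_n$, free of charge. The variables $\bfW$, $S$, $R_1,\dots,R_N$, $U_1,\dots,U_M$ are mutually independent.

\noindent{\bf Node answers:}
The answer $A_n^{(m)}$ of node $n$ to user $m$ is a function of $m$, $\bfW$, $S$, $R_n$ and $Q_n^{(1)},\dots,Q_n^{(m)}$. Thus a node may keep state and use randomness uploaded by earlier users. For a node set $\calN$, the symbols $Q_\calN$ and $A_\calN$ without superscript denote its queries and answers in all $M$ retrievals. Answers always mean the answers as sent by the nodes.

\noindent{\bf Adversary:}
In each retrieval the adversary may replace any $B$ answers by arbitrary values. It also observes $Q_\calE$ and $A_\calE$ for one set $\calE$ of $E$ nodes, which is unknown to the users and the nodes.

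\noindent{\bf Repeated T-BESPIR:}
A scheme must satisfy the following for every sequence of demands.
\begin{itemize}
\item \emph{Decodability:} user $m$ recovers $W_{\kappa_m}$ with zero error from $\kappa_m$, $U_m$ and what is received in retrieval $m$.
\item \emph{User-privacy:} if $|\calT|\le T$, the distribution of $Q_\calT^{(m)}$ does not depend on $\kappa_m$.
\item \emph{Database-privacy:} for every $m$,
\[
I\big((W_k)_{k\ne\kappa_m};A^{(m)}_{[1:N]},U_m\big)=0 .
\]
\item \emph{Security:} if $|\calE|\le E$, then $I(\bfW;Q_\calE,A_\calE)=0$.
\end{itemize}

\begin{definition}
The rate and the secrecy rate of a scheme are
\[
R=\frac{ML}{\sum_{m,n}H(A_n^{(m)})},\qquad \rho=\frac{H(S)}{ML}.
\]
\end{definition}
By user-privacy, $R$ does not depend on the demands. For $M=1$ these are the quantities of~\cite{ws}.

\begin{definition}
The capacity $C_K(\rho)$ is the limit, as $\delta\downarrow0$, of the supremum of the rates of all schemes (with any $M$, $L$ and $q$) whose secrecy rate is at most $\rho+\delta$. An empty supremum is $0$.
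\end{definition}

The files can be cut into blocks, with each block served by an independent copy of some scheme. The result is again a scheme, and its values of $1/R$ and $\rho$ are the averages of those of the blocks, weighted by length. We call this \emph{time-sharing}.

\section{Main Result}
All our schemes satisfy database-privacy, and none of our converses uses it. Hence each result below holds both with and without that constraint.

\subsection{Retrieval at Full Rate}
\begin{theorem}\label{thm:full}
Let $T\le E$ and $N\ge2B+T+E$. For every $M\ge1$ and $K\ge2$, the least value of $H(S)/L$ among schemes for $M$ retrievals with rate $C^*=J/N$ is
\[
\frac{TM+(E-T)\min(M,K)}{N-2B-E}.
\]
\end{theorem}

\begin{remark}
For $M=1$ this is the threshold $E/J$ of~\cite{ws}. Each of the first $K$ retrievals costs $E/J$, and each later one costs only $T/J$.
\end{remark}

\subsection{Non-Colluding Nodes}
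\begin{theorem}\label{thm:one}
Let $T=1$. For every $K\ge2$ and $\rho\ge0$,
\[
C_K(\rho)=\frac JN\left(1+(1-J\rho)^+\sum_{i=1}^{K-1}\frac1{J^{i}}\right)^{-1}.
\]
The rate $C_K(0)$ is attained for every $M$ with an amount of common randomness that does not depend on $M$.
\end{theorem}

\begin{remark}
Unlike~\eqref{eq:cstar}, this SPIR capacity depends on the number of files whenever $\rho<1/J$.
\end{remark}

In the \emph{$X$-secure} problem~\cite{jsj} there is one retrieval. Each node holds a share, of any finite size, and computes its answer from the share and the query. Any $X$ shares must be jointly independent of $\bfW$.

\begin{corollary}\label{cor:x}
Let $T=1$, $X\ge1$, $K\ge2$ and $N>2B+X$. The zero-error capacity of $X$-secure retrieval with $B$ corrupted answers is
\[
\frac{N-2B-X}{N}\left(\sum_{i=0}^{K-1}(N-2B-X)^{-i}\right)^{-1}.
\]
\end{corollary}
For $B=0$, the upper bound in Corollary~\ref{cor:x} is that of~\cite{jsj}, and our contribution is the matching scheme.

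\subsection{Colluding Nodes}
Put
\[
\rho^*=\frac{\min(T,E)}{N-2B-\max(T,E)},
\]
and define
\[
C_\infty(\rho)=
\begin{cases}
C^*, & \rho\ge\rho^*,\\[2pt]
\dfrac{N-2B-T-E}{N(1-\rho)}, & \rho<\rho^*,\ J>T,\\[6pt]
0, & \rho<\rho^*,\ J\le T.
\end{cases}
\]
Note that $J>T$ means $N>2B+T+E$, and implies $\rho^*<1$.

\begin{theorem}\label{thm:many}
For every $T\ge1$ and $\rho\ge0$, we have $\lim_{K\to\infty}C_K(\rho)=C_\infty(\rho)$. More precisely, for every $K\ge2$ we have $C_K(\rho)\ge C_\infty(\rho)$, and
\begin{align}
C_K(\rho)&\le \frac{C^*}{1-(T/\bN)^K}, \label{eq:ub1}\\
C_K(\rho)&\le \frac{C_\infty(\rho)}{1-(T/J)^K}\quad\text{if }J>T, \label{eq:ub2}\\
C_K(\rho)&\le \frac{J}{NK(1-\rho/\rho^*)}\quad\text{if }J\le T,\ \rho<\rho^*. \label{eq:ub3}
\end{align}
\end{theorem}

\begin{remark}
For many files, collusion and eavesdropping together cost $\max(T,E)$ answers when fresh randomness is plentiful, and $T+E$ answers when there is none. The difference, $\min(T,E)$, is exactly the number of answers' worth of randomness that a retrieval at full rate consumes.
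\end{remark}

\section{Retrieval at Full Rate}
\subsection{Achievability}\label{sec:achieve_full}
We give a scheme of rate $C^*$ for all $T$ and $E$. It is the scheme of~\cite{ws}, with the mask split into a part that is renewed and a part that is kept.

Let $h=\max(T,E)$, $L=\bN-h$ and $M_0=\min(M,K)$. The common randomness consists of the following independent parts.
\begin{itemize}
\item For each retrieval $m$, a random polynomial $Y_m$ of degree $<\min(T,E)$.
\item If $E<T$, one random polynomial $Y_0$ of degree $<T$. Otherwise $Y_0=0$.
\item If $E>T$, uniform pads $Z_1,\dots,Z_K\in\Fq^{E-T}$, any $M_0$ of which are independent. They are the values at $K$ distinct points of $E-T$ random polynomials of degree $<M_0$. Otherwise the pads are empty.
\end{itemize}
Let $(c_{k,T},\dots,c_{k,\bN-1})=(Z_k,W_k)$ and $c_k(x)=\sum_j c_{k,j}x^j$.

A user with demand $\theta$ draws independent random polynomials $u_{k,j}$ of degree $<T$. Node $n$ receives the symbols $u_{k,j}(\lambda_n)+\mathbf 1[k=\theta]\lambda_n^j$. It takes their inner product with $(c_{k,j})$ and adds $Y_0(\lambda_n)+Y_m(\lambda_n)$. The answers are the values of
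\[
c_\theta(x)+Y_m'(x),\qquad Y_m'=Y_0+Y_m+\sum_{k,j}c_{k,j}u_{k,j}.
\]
This polynomial has degree $<\bN$, so the user recovers it and reads off $W_\theta$. Any $T$ queries are uniform. Given the queries, the files and the pads, $Y_m'$ is a random polynomial of degree $<T$, which gives database-privacy.

For security, fix $\calQ$ and $\bfW$. If $E<T$, the polynomials $Y_m$ make all tapped answers independent and uniform. If $E\ge T$, then $Y_1',\dots,Y_M'$ are independent random polynomials of degree $<T$, independent of the pads. The distribution of the answers therefore does not change if we add to each $c_k$ a further independent random polynomial of degree $<T$. At most $M_0$ of the $c_k$ are requested. After the addition their $E$ lowest coefficients are all independent and uniform, and so are their values on $\calE$. Thus the distribution of $A_\calE$ does not depend on $\bfW$.

The scheme downloads $N$ symbols per retrieval, so it achieves rate $C^*$. Its secrecy rate tends to $\rho^*$ as $M\to\infty$. For $T\le E$ it uses $TM+(E-T)M_0$ symbols of common randomness with $L=J$, as claimed in Theorem~\ref{thm:full}.

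\subsection{Converse}\label{sec:converse_full}
We first prove three lemmas that are used in all the converses. We take the demands to be random variables, possibly constant, independent of each other and of all other randomness. Write $\Theta=(\bfW,S)$.

The conditional distribution of $(\bfW,A_\calE)$ given $\calQ$ depends only on $Q_\calE$. Security therefore gives
\begin{equation}
I(\bfW;A_\calE|\calQ)=0,\quad\text{and so}\quad I(\Theta;A_\calE|\calQ)\le H(S). \label{eq:sec}
\end{equation}

The first lemma is from~\cite{bu,ws}.

\begin{lemma}\label{lem:dec}
If $|\calH|=\bN$, then $W_{\kappa_m}$ is a function of $A^{(m)}_\calH$ and $\calQ$.
\end{lemma}
\noindent{\it Proof:}
Take two realizations with the same $\calQ$ and the same $A_\calH^{(m)}$. Their answers in retrieval $m$ differ in at most $2B$ places, so some received word is within $B$ changes of both. The user's output on that word is correct for both realizations.
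\hfill$\Box$

\begin{lemma}\label{lem:han}
Let $Y_n$ be a collection of answers of node $n$. Let $\Gamma$ consist of $\calQ$, some files and some answers. Then $\varphi(\calN)=I(\Theta;Y_\calN|\Gamma)$ is monotone and subadditive. Moreover, its average over the subsets of $\calN$ of size $s$ is at least $\frac{s}{|\calN|}\varphi(\calN)$.
\end{lemma}
\noindent{\it Proof:}
Monotonicity is clear. Given $(\Theta,\calQ)$, each answer of node $n$ is a function of $R_n$. Hence $R_1,\dots,R_N$ remain independent given $(\Theta,\Gamma)$, and
\[
\varphi(\calN)=H(Y_\calN|\Gamma)-\sum_{n\in\calN}H(Y_n|\Theta,\Gamma).
\]
The first term is subadditive on disjoint sets and satisfies Han's inequality~\cite{cover}. The sum satisfies both with equality.
\hfill$\Box$

Now fix a retrieval $m$ and disjoint sets $\calE$, $\calJ$ of sizes $E$, $J$. Let $\calH=\calE\cup\calJ$, and let $V=(A_\calE^{(1)},\dots,A_\calE^{(m-1)})$ be the answers tapped so far. Define
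\[
f_j^k(\calN)=I\big(\Theta;A_\calN^{(m)}\,\big|\,V,W_{[1:j]},\calQ\big),\qquad r_m^k=f_0^k(\calE),
\]
where the superscript $k$ means that $\kappa_m$ is set to $k$.

Suppose $|\calT|\le T$. The conditional distribution of $(\Theta,V,A_\calT^{(m)})$ given $\calQ$ depends only on $Q_\calT^{(m)}$ and the earlier queries. By user-privacy, $f_j^k(\calT)$ does not depend on $k$, and we write $f_j(\calT)$. For $T\le J$ put $\tau=T/J$ and
\[
g_j=\frac1\tau\binom JT^{-1}\sum_{\calT\subseteq\calJ,\ |\calT|=T}f_j(\calT).
\]

\begin{lemma}\label{lem:rec}
Let $T\le J$. Then $g_0\le\sum_{n\in\calJ}H(A_n^{(m)})$, and for all $j\in[1:K]$,
\[
g_{j-1}\ge L,\qquad g_{j-1}\ge L-r_m^j+\tau g_j .
\]
\end{lemma}
\noindent{\it Proof:}
The first claim follows by averaging $f_0(\calT)\le\sum_{n\in\calT}H(A_n^{(m)})$ over $\calT$.

By~\eqref{eq:sec}, $\bfW$ is independent of $(V,A_\calE^{(m)},\calQ)$. The chain rule then gives $f_i^k(\calE)=r_m^k$ for every $i$. Hence
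\begin{align*}
g_{j-1}+r_m^j
&\stackrel{(a)}{\ge} f_{j-1}^j(\calJ)+f_{j-1}^j(\calE)
\stackrel{(b)}{\ge} f_{j-1}^j(\calH)\\
&= I\big(W_j;A_\calH^{(m)}\big|V,W_{[1:j-1]},\calQ\big)+f_j^j(\calH)\\
&\stackrel{(c)}{=} L+f_j^j(\calH)
\stackrel{(d)}{\ge} L+\max(r_m^j,\tau g_j).
\end{align*}
Steps (a), (b) and (d) are the averaging, subadditivity and monotonicity statements of Lemma~\ref{lem:han}. In (c), $W_j$ is independent of $(V,W_{[1:j-1]},\calQ)$, and it is decodable by Lemma~\ref{lem:dec} because $\kappa_m=j$.
\hfill$\Box$

\subsubsection*{The proof for $H(S)\ge\big(EM_0+T(M-M_0)\big)L/J$}
Let $T\le J$ and $R=J/N$. Fix the demands $\kappa_m=m$ for $m\le M_0$ and $\kappa_m=1$ for $m>M_0$.

By Lemma~\ref{lem:rec}, $\sum_{n\in\calJ}H(A_n^{(m)})\ge g_0\ge L$ for every $m$ and $\calJ$. The average of the left side over $m$ and $\calJ$ is $JL/(NR)=L$. So $g_0=L$ in every case. Since $K\ge2$, the lemma also gives $g_1\ge L$, and therefore
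\[
r_m^1\ge L+\tau g_1-g_0\ge TL/J .
\]

For the first $M_0$ retrievals, let $Y_n=(A_n^{(1)},\dots,A_n^{(M_0)})$ and $\varphi(\calN)=I(\Theta;Y_\calN|\calQ)$. Fix $\calH$. These retrievals deliver $M_0$ different files. By Lemma~\ref{lem:dec} and~\eqref{eq:sec}, every $\calE\subset\calH$ of size $E$ satisfies
\begin{equation}
\varphi(\calH)\ge M_0L+I(S;Y_\calE|\bfW,\calQ)=M_0L+\varphi(\calE). \label{eq:first}
\end{equation}
Let $\bar\varphi$ be the average of $\varphi(\calE)$ over these sets. Lemma~\ref{lem:han} gives $\bar\varphi\ge\frac E{\bN}(M_0L+\bar\varphi)$, that is, $\bar\varphi\ge EM_0L/J$.

Finally, \eqref{eq:sec} and the chain rule give $H(S)\ge\varphi(\calE)+\sum_{m>M_0}r_m^1$. Averaging over $\calE$ proves the bound, and with it Theorem~\ref{thm:full}.

\section{Non-Colluding Nodes}
\subsection{Achievability}\label{sec:achieve_one}
Let $T=1$. We construct a scheme that uses no fresh randomness and has
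\begin{equation}
\frac1R=\frac NJ\Big(1+\frac1J+\dots+\frac1{J^{K-1}}\Big). \label{eq:target}
\end{equation}
The scheme of Section~\ref{sec:achieve_full} has $1/R=N/J$ and $\rho\to1/J$. Time-sharing between the two gives the lower bound in Theorem~\ref{thm:one}.

Assume first that $J\ge2$. The construction rests on two ideas.
\begin{itemize}
\item The shares of a node have two bases. In the first, they are values of polynomials of degree $<\bN$, whose combinations carry $J$ file symbols each. In the second, they are values of polynomials of degree at most $E$. The user works in the first basis for the desired file and in the second for the other files. A single node cannot tell the difference.
\item The interference is arranged in chains of $J$ polynomials. The last polynomial of a chain determines the high coefficients of all the others.
\end{itemize}

\emph{Shares.}
Let $L=(J-1)J^K$, and regard $W_k$ as a column vector. For each $k$ and each $e\in[0:J-1]$, the common randomness contains a column $Z_{k,e}(x)$ of $L$ random polynomials of degree $<E$, all independent. Thus $H(S)=EJKL$. Put
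\[
\sigma_{k,e}(x)=x^{E+e}W_k+Z_{k,e}(x).
\]
Node $n$ uses only its shares $\sigma_{k,e}(\lambda_n)$. The second basis consists of $\nu_{k,0}=\sigma_{k,0}$ and, for $e\ge1$,
\begin{equation}
\nu_{k,e}=\sigma_{k,e}-x\sigma_{k,e-1}=Z_{k,e}-xZ_{k,e-1}. \label{eq:nu}
\end{equation}
Every $\nu_{k,e}$ has degree at most $E$.

\emph{Answers.}
Let $\Omega=[0:J-1]^K$ and $\Omega_k=\{p\in\Omega:p_k\ne J-1\}$, so that $J|\Omega_k|=L$. A query consists of $K$ matrices $D^1,\dots,D^K$ of size $L\times L$. The rows of $D^k$ are written $D^k_{p,e}$, with $p\in\Omega_k$ and $e\in[0:J-1]$. For each $p\in\Omega$, node $n$ returns
\begin{equation}
\sum_{k:\,p\in\Omega_k}\ \sum_{e=0}^{J-1}D^k_{p,e}\,\sigma_{k,e}(\lambda_n). \label{eq:answer}
\end{equation}
At $p=(J-1,\dots,J-1)$ the sum is empty and is not sent. Each node therefore sends $J^K-1$ symbols, and $N(J^K-1)/L$ equals the right side of~\eqref{eq:target}.

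\emph{Queries.}
Let the demand be $\theta$. Write $p[t]$ for the point $p$ with its $\theta$th coordinate replaced by $t$. For $k\ne\theta$, the set $\Omega_k$ is closed under this operation.

\emph{Step 1:} Draw independent, uniformly random invertible $L\times L$ matrices $G^1,\dots,G^K$, with rows indexed as above. Set $G^k_{p,J}=0$.

\emph{Step 2:} Let $D^\theta(x)=G^\theta$. For $k\ne\theta$, let
\begin{equation}
D^k_{p,e}(x)=\sum_{t=0}^{p_\theta}x^{p_\theta-t}\big(G^k_{p[t],e}-xG^k_{p[t],e+1}\big). \label{eq:query}
\end{equation}

\emph{Step 3:} Send $D^1(\lambda_n),\dots,D^K(\lambda_n)$ to node $n$.

\emph{User-privacy.}
For $k\ne\theta$, the matrix $D^k(\lambda_n)$ is obtained from $G^k$ by two fixed unitriangular row transformations, one along $e$ and one along $p_\theta$. So each node receives $K$ independent uniform invertible matrices, whatever $\theta$ is.

\emph{Security.}
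The shares of any $E$ nodes are uniform and independent of $\bfW$. All answers of these nodes, in any number of retrievals, are functions of those shares and the queries.

\emph{Decodability.}
For $k\ne\theta$ and $p\in\Omega_k$, define
\[
v_p^k=\sum_eG^k_{p,e}\nu_{k,e}=\sum_e\big(G^k_{p,e}-xG^k_{p,e+1}\big)\sigma_{k,e}.
\]
Set $v_p^k=0$ for $p\notin\Omega_k$, and let $v_p=\sum_{k\ne\theta}v_p^k$. Then $\deg v_p\le E$. By~\eqref{eq:query}, the symbols~\eqref{eq:answer} are the values at $\lambda_n$ of $a_p=y_p+b_p$, where
\[
b_p=\sum_{t=0}^{p_\theta}x^{p_\theta-t}v_{p[t]},\qquad
y_p=\sum_eG^\theta_{p,e}\sigma_{\theta,e},
\]
with the convention that $y_p=0$ for $p\notin\Omega_\theta$. Both polynomials have degree at most $E+J-1=\bN-1$. The user therefore recovers every $a_p$ despite $B$ errors. At the omitted point, $a_p=0$.

For $t\ge1$, the polynomial $b_{p[t]}-xb_{p[t-1]}=v_{p[t]}$ has degree at most $E$. Hence
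\[
[x^d]\,b_{p[t-1]}=[x^{d+1}]\,b_{p[t]}\qquad\text{for all }d\ge E .
\]
The last point $p[J-1]$ of the chain lies outside $\Omega_\theta$, so $b_{p[J-1]}=a_{p[J-1]}$. Also $[x^{E+e}]y_p=G^\theta_{p,e}W_\theta$. It follows that, for all $p\in\Omega_\theta$ and $e\in[0:J-1]$,
\[
G^\theta_{p,e}W_\theta=[x^{E+e}]\,a_p-[x^{E+e+J-1-p_\theta}]\,a_{p[J-1]} .
\]
The user thus obtains $G^\theta W_\theta$, and hence $W_\theta$.

\emph{Database-privacy.}
Fix $\bfW$, the matrices $G^1,\dots,G^K$ and an index $k\ne\theta$. We show that the $v_p^k$, $p\in\Omega_k$, are independent random polynomials of degree $<E+1$. Let $z_e=[x^{E-1}]Z_{k,e}$. By~\eqref{eq:nu},
\[
[x^E]\,v_p^k=G^k_{p,0}W_k-\sum_{e=1}^{J-1}G^k_{p,e}z_{e-1}.
\]
The rows $G^k_{p,1}$ are linearly independent, so $z_0$ makes these leading coefficients jointly uniform. They do not involve $Z_{k,J-1}$, which enters $v_p^k$ only through the term $G^k_{p,J-1}Z_{k,J-1}$. The rows $G^k_{p,J-1}$ are linearly independent too. So this term makes all lower coefficients jointly uniform, given $Z_{k,0},\dots,Z_{k,J-2}$. This proves the claim.

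Different files use independent randomness. The answers are functions of the $\sigma_{\theta,e}$ and the $v_p^k$, so their distribution depends on $\bfW$ only through $W_\theta$.

\emph{The case $J=1$.}
Take $L=1$. For each $k$ and each $s\in\mathbb Z_N$, let $\sigma_{k,s}=x^EW_k+Z_{k,s}$, with independent random polynomials $Z_{k,s}$ of degree $<E$. The user draws independent uniform $s_1,\dots,s_K\in\mathbb Z_N$. Node $n$ is asked for $\sigma_{\theta,s_\theta}(\lambda_n)$, and for $\sigma_{k,s_k+n}(\lambda_n)$ for each $k\ne\theta$.

Each query is uniform on $\mathbb Z_N^K$. The polynomial $\sigma_{\theta,s_\theta}$ has degree at most $E=\bN-1$ and is recovered. For every other file, the user sees one value from each of $N$ independent sharings, which reveals nothing. Security holds as before. The download is $NK$ symbols, in agreement with~\eqref{eq:target}.

\subsection{Converse}
We prove the bound for all $T\le J$, since it is needed again in Section~\ref{sec:converse_many}. Its case $T=1$ is the upper bound in Theorem~\ref{thm:one}.

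\begin{lemma}\label{lem:outer}
Let $T\le J$ and $\tau=T/J$. Every scheme satisfies
\[
\frac{J}{NR}\ge1+(\tau-\rho)^+\big(1+\tau+\dots+\tau^{K-2}\big).
\]
\end{lemma}
\noindent{\it Proof:}
Let all demands be uniform, and put $\gamma=\sum_{i=0}^{K-2}\tau^i$. Apply the last inequality of Lemma~\ref{lem:rec} for $j=1,\dots,K-1$, and then $g_{K-1}\ge L$. This gives
\[
\sum_{n\in\calJ}H(A_n^{(m)})\ge\sum_{j=1}^{K-1}\tau^{j-1}(L-r_m^j)+\tau^{K-1}L .
\]
The same argument applies to any ordering of the files. Let $r_m=\frac1K\sum_kr_m^k$. Averaging over the $K$ cyclic orderings gives
\begin{equation}
\sum_{n\in\calJ}H(A_n^{(m)})\ge\gamma(L-r_m)+\tau^{K-1}L . \label{eq:session}
\end{equation}
Since $\kappa_m$ is uniform and is part of $\calQ$, we have $r_m=I(\Theta;A_\calE^{(m)}|V,\calQ)$. By the chain rule and~\eqref{eq:sec}, $\sum_mr_m\le H(S)=\rho ML$. Averaging~\eqref{eq:session} over $m$ and over all pairs $(\calE,\calJ)$ yields
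\[
\frac J{NR}\ge\gamma(1-\rho)+\tau^{K-1}=1+(\tau-\rho)\gamma .
\]
Averaging $\sum_{n\in\calJ}H(A_n^{(m)})\ge g_0\ge L$ in the same way yields $J/(NR)\ge1$.
\hfill$\Box$

\noindent{\it Proof of Corollary~\ref{cor:x}:}
Take $E=X$. In Section~\ref{sec:achieve_one} the nodes use only their shares, and any $X$ nodes' shares are independent of $\bfW$. So~\eqref{eq:target} is achievable. Conversely, take any $X$-secure scheme, and let $S$ be the randomness that generates its shares from $\bfW$. Serving $M$ users from these shares satisfies decodability, user-privacy and security, with $\rho=H(S)/(ML)$. Apply Lemma~\ref{lem:outer} and let $M\to\infty$.
\hfill$\Box$

\section{Colluding Nodes}
\subsection{Achievability}\label{sec:achieve_many}
For $\rho\ge\rho^*$ we use Section~\ref{sec:achieve_full}. It remains to treat $J>T$ and $\rho<\rho^*$. At $\rho=0$ we use the cross subspace alignment scheme of~\cite{jsj,jj}, with a reusable mask added for database-privacy.

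Let $L=J-T$. Choose distinct $\mu_1,\dots,\mu_L$ different from all $\lambda_n$, and let $P(x)=\prod_l(x-\mu_l)$. The common randomness consists of independent random polynomials $Z_{k,l}$ of degree $<E$ and $Y$ of degree $<T+E$. The $l$th symbol $w_{k,l}$ of $W_k$ is shared by
\[
\sigma_{k,l}=w_{k,l}+(x-\mu_l)Z_{k,l}.
\]
A user with demand $\theta$ draws independent random polynomials $u_{k,l}$ of degree $<T$. Node $n$ receives the values at $\lambda_n$ of
\[
d_{k,l}=\mathbf 1[k=\theta]\frac{P}{x-\mu_l}+Pu_{k,l},
\]
and returns the value at $\lambda_n$ of
\[
\sum_{k,l}d_{k,l}\sigma_{k,l}+PY=\sum_lw_{\theta,l}\frac{P}{x-\mu_l}+PY',
\]
where $Y'=Y+\sum_lZ_{\theta,l}+\sum_{k,l}u_{k,l}\sigma_{k,l}$.

Given $\bfW$ and the queries, $Y'$ is a random polynomial of degree $<T+E$. This gives database-privacy. The answer polynomial has degree $<L+T+E=\bN$, and its value at $\mu_l$ is a known nonzero multiple of $w_{\theta,l}$. Any $T$ queries are uniform. The answers of any $E$ nodes are functions of the queries, $Y$ and their shares, and these are jointly independent of $\bfW$.

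This scheme has $1/R=N/(J-T)$ and $\rho\to0$. Both it and the scheme of Section~\ref{sec:achieve_full} lie, in the limit $M\to\infty$, on the line $1/R=N(1-\rho)/(J-T)$. Time-sharing gives $C_K(\rho)\ge C_\infty(\rho)$.

\subsection{Converse}\label{sec:converse_many}
\subsubsection{The proof for~\eqref{eq:ub1}}
A scheme that is private against $T$ nodes is private against one node. So Lemma~\ref{lem:outer} gives $R\le J/N$, which suffices if $E\ge T$.

If $E<T$, we run the proofs of Lemmas~\ref{lem:rec} and~\ref{lem:outer} with $\calE=\emptyset$ and $|\calJ|=\bN$. Then $r_m=0$, and~\eqref{eq:session} gives the bound of~\cite{bu},
\[
\frac{\bN}{NR}\ge\sum_{i=0}^{K-1}\Big(\frac T{\bN}\Big)^i .
\]
This is~\eqref{eq:ub1}.

\subsubsection{The proof for~\eqref{eq:ub2}}
For $\rho\ge\rho^*$ it follows from~\eqref{eq:ub1}, since $J<\bN$. For $\rho<\rho^*$, multiply Lemma~\ref{lem:outer} by $1-\tau$ and use $\tau-\rho\le\tau(1-\rho)$:
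\[
\frac{J-T}{NR}\ge1-\rho-(\tau-\rho)\tau^{K-1}\ge(1-\rho)(1-\tau^K).
\]

\subsubsection{The proof for~\eqref{eq:ub3}}
Let $J\le T$, and let all demands be uniform. Choose disjoint sets $\calI$, $\calP$, $\calR$ of sizes $T-J$, $J$, $\bN-T$. Then $\calT=\calI\cup\calP$ has size $T$, the set $\calE=\calI\cup\calR$ has size $E$, and their union has size $\bN$. For retrieval $m$, let
\[
V_m=\big(A_\calI,A_\calR^{(1)},\dots,A_\calR^{(m-1)}\big).
\]
This includes the answers of $\calI$ in all retrievals. By~\eqref{eq:sec}, $\bfW$ is independent of $(V_m,\calQ)$. When $\kappa_m=k$, Lemma~\ref{lem:dec} gives
\begin{align*}
L&=I\big(W_k;A_\calP^{(m)},A_\calR^{(m)}\big|V_m,\calQ\big)\\
&\le I\big(W_k;A_\calP^{(m)}\big|V_m,\calQ\big)+I\big(\bfW,A_\calP;A_\calR^{(m)}\big|V_m,\calQ\big).
\end{align*}
The pair $(V_m,A_\calP^{(m)})$ depends on user $m$ only through $Q_\calT^{(m)}$. By user-privacy, the first term therefore has the same value under every demand of user $m$. The files are independent given $(V_m,\calQ)$, so these terms sum over $k$ to at most $H(A_\calP^{(m)})$.

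Now average over $k$ and sum over $m$. The chain rule gives
\begin{equation}
ML\le\frac1K\sum_mH(A_\calP^{(m)})+\Delta, \label{eq:delta}
\end{equation}
where, using~\eqref{eq:sec} for the second equality,
\[
\Delta=I(\bfW,A_\calP;A_\calR|A_\calI,\calQ)=I(A_\calP;A_\calR|A_\calI,\bfW,\calQ).
\]

Let $\varphi(\calN)=I(\Theta;A_\calN|\bfW,\calQ)$, which is at most $H(S)$. The variables $A_\calP$ and $A_\calR$ are independent given $(A_\calI,\Theta,\calQ)$. By data processing,
\[
\Delta\le\varphi(\calT)-\varphi(\calI),\qquad\Delta\le\varphi(\calE)-\varphi(\calI).
\]
Choose $(\calI,\calP,\calR)$ uniformly. Given $\calT$, the set $\calI$ is a uniform subset of $\calT$ of size $T-J$, and likewise given $\calE$. By Lemma~\ref{lem:han}, the average of $\Delta$ is at most
\[
\min\Big(\frac JT,\frac{\bN-T}{E}\Big)H(S)\le\frac{H(S)}{\rho^*}.
\]
The last inequality holds because $\rho^*$ equals $T/J$ or $E/(\bN-T)$. Averaging~\eqref{eq:delta} and dividing by $ML$ gives
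\[
1\le\frac{J}{NKR}+\frac{\rho}{\rho^*},
\]
which is~\eqref{eq:ub3}. The three bounds together imply the limit in Theorem~\ref{thm:many}.

\section{Discussion}
\subsection{An Eavesdropper That Moves}
The assumption of a fixed tapped set cannot be dropped. Suppose that security is required for every sequence $\calE_1,\dots,\calE_M$ of sets of size $E$, where $\calE_m$ is tapped in retrieval $m$ only. We show that then $\rho\ge E/J$.

Since a node may remember earlier queries, we take security here to mean $I(\bfW;A^{(1)}_{\calE_1},\dots,A^{(M)}_{\calE_M}|\calQ)=0$. Fix the demands and a set $\calH$ of size $\bN$, and choose the sets $\calE_m\subset\calH$ one at a time. Let $V$ be the answers tapped before retrieval $m$, and let $\varphi(\calN)=I(\Theta;A_\calN^{(m)}|V,\calQ)$. As in~\eqref{eq:first}, $\varphi(\calH)\ge L+\varphi(\calE)$ for every $\calE\subset\calH$ of size $E$. By Lemma~\ref{lem:han}, we can choose $\calE_m$ with $\varphi(\calE_m)\ge EL/J$. By the chain rule these terms sum to at most $H(S)$, which proves the claim. For $T\le E$, running the scheme of~\cite{ws} afresh is therefore optimal against such an eavesdropper.

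\subsection{Users Who Pool Their Answers}
Theorems~\ref{thm:one} and~\ref{thm:many} give the same capacities if any $\ell$ users together must learn nothing beyond the files they requested, for a fixed $\ell$. This also covers one user who makes $\ell$ retrievals.

In the schemes of Sections~\ref{sec:achieve_one} and~\ref{sec:achieve_many}, $S$ is a uniform vector. Take independent copies $S_0,\dots,S_{\ell-1}$ of it and distinct $\beta_1,\dots,\beta_M\in\Fq$, and use $\sum_t\beta_m^tS_t$ in retrieval $m$. Any $\ell$ retrievals are then independent runs of the scheme. The shares are linear in $(\bfW,S)$. So the tapped answers are functions of the queries, the tapped shares and mask formed with $S_0$, and $S_1,\dots,S_{\ell-1}$, and security is preserved. In Section~\ref{sec:achieve_full} it suffices to treat $Y_0$ in the same way. The number of added symbols does not depend on $M$.

\subsection{Open Cases}
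For $T\ge2$ and finite $K$, we have not determined $C_K(\rho)$ in general. The scheme of Section~\ref{sec:achieve_one} does not extend directly, because two nodes would see that they received the same matrix for the desired file. Retrievals with several rounds, and databases that change between retrievals, are not covered by our results.

\begin{thebibliography}{99}
\bibitem{chor} B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{gertner} Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin, ``Protecting data privacy in private information retrieval schemes,'' \emph{J. Comput. Syst. Sci.}, vol.~60, no.~3, 2000.
\bibitem{sjpir} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, 2017.
\bibitem{sjtpir} H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval with colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018.
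\bibitem{sjspir} H.~Sun and S.~A. Jafar, ``The capacity of symmetric private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.
\bibitem{bu} K.~Banawan and S.~Ulukus, ``The capacity of private information retrieval from Byzantine and colluding databases,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~2, 2019.
\bibitem{ws} Q.~Wang and M.~Skoglund, ``Secure symmetric private information retrieval from colluding databases with adversaries,'' arXiv:1707.02152, 2017.
\bibitem{wss} Q.~Wang, H.~Sun, and M.~Skoglund, ``The capacity of private information retrieval with eavesdroppers,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~5, 2019.
\bibitem{cheng} J.~Cheng, N.~Liu, W.~Kang, and Y.~Li, ``The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~17, 2022.
\bibitem{guo} T.~Guo, R.~Zhou, and C.~Tian, ``On the information leakage in private information retrieval systems,'' arXiv:1909.11605, 2019.
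\bibitem{samy} I.~Samy, M.~A. Attia, R.~Tandon, and L.~Lazos, ``Asymmetric leaky private information retrieval,'' arXiv:2006.03048, 2020.
\bibitem{kor} E.~Kushilevitz, R.~Ostrovsky, and A.~Ros\'en, ``Amortizing randomness in private multiparty computations,'' \emph{SIAM J. Discrete Math.}, vol.~16, no.~4, 2003.
\bibitem{yang} H.~Yang, W.~Shin, and J.~Lee, ``Private information retrieval for secure distributed storage systems,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~13, no.~12, 2018.
\bibitem{jsj} Z.~Jia, H.~Sun, and S.~A. Jafar, ``Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~9, 2019.
\bibitem{jj} Z.~Jia and S.~A. Jafar, ``$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~12, 2020.
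\bibitem{nomeir} M.~Nomeir, A.~Aytekin, and S.~Ulukus, ``The asymptotic capacity of Byzantine symmetric private information retrieval and its consequences,'' arXiv:2501.17124, 2025.
\bibitem{tian} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~11, 2019.
\bibitem{huang} W.~Huang, M.~Langberg, J.~Kliewer, and J.~Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.
\bibitem{bitar} R.~Bitar and S.~El~Rouayheb, ``Staircase codes for secret sharing with optimal communication and read overheads,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{cover} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\end{thebibliography}

\end{document}
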